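\documentclass[a4paper,11pt]{amsart}
\usepackage{amssymb,amsmath}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}

\title[The merging theorem for persistent formations]{A short proof of the
merging theorem for persistent formations in two and three dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper concerns the merging of persistent formations by the addition of
directed distance constraints. Hendrickx, Yu, Fidan and Anderson determined,
in two and three dimensions, which collections of disjoint persistent
formations can be merged into a persistent one, and how many new edges this
takes. We give a short proof of their theorem that treats both dimensions and
any number of formations together. We first derive a Hall-type criterion from
a dimension count and Rado's transversal argument. We then show that, apart
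from one exceptional configuration in three dimensions, the criterion reduces
to a count of the degrees of freedom. The proof needs no catalogue of
constructions and no induction on the number of formations.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A group of moving agents can keep its shape by holding some of its inter-agent
distances fixed. When each such distance is entrusted to only one of the two
agents involved, the formation is described by a directed graph.
\emph{Rigidity} of this graph says that the shape is kept as long as all
constraints are met. \emph{Persistence} \cite{HADB,YHFAB} asks in addition
that no agent can be prevented from meeting its constraints by the legitimate
moves of the others.

Suppose that several disjoint persistent formations are to be joined into one
\emph{meta-formation} by adding edges between them. Rigidity requires a certain
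number of new edges, and an agent can usefully take charge of a new edge only
if it has a degree of freedom to spend. The main result of Hendrickx, Yu, Fidan
and Anderson \cite[Propositions 4 and 9]{HYFA} is that comparing these two
totals decides whether a persistent merging exists. This always holds in the
plane. In space it fails only for two formations, each with at least three
agents, whose degrees of freedom all belong to two leaders. The result also
gives the least number of new edges, and shows that this number can be attained
by a structurally persistent meta-formation.

The proof in \cite{HYFA}, which is the only one we know of, merges the
formations two at a time. For two formations in space it runs through the
possible allocations of six degrees of freedom, using the merging operations of
\cite{YFA} (see also \cite{YFHA}). This takes nineteen constructions, a further
family obtained by reversing an edge, and five more constructions for small
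formations. The successive mergings must then be arranged so that the
exceptional pair never arises. One cannot simply invoke Tay's theorem on
body-bar frameworks \cite{Tay}, since the new edges may be forced to share
end-points.

In this paper we choose all the new edges at once. Choosing one edge for each
degree of freedom is a transversal problem of the kind solved by Rado's theorem
\cite{Rado42,Perfect}. Rado's condition involves only the graphs in which the
agents of some set $X$ are joined to all agents of the other formations. Such a
graph is a family of rigid bodies glued along $X$, so its motions are easy to
count. It is rigid as soon as $|X|$ reaches the dimension, and only sets of at
most two agents remain to be examined.

Several ingredients are borrowed. The passage from persistence to rigidity
(Proposition~\ref{prop:pers}) is an idea of \cite{HYFA}. The deletion argument
in Theorem~\ref{thm:hall} is Rado's proof of Hall's theorem \cite{Rado67}, as
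extended to submodular functions by Welsh \cite{Welsh}. Lemma~\ref{lem:count}
is a version of the familiar count for glued rigid bodies, see \cite{CJJT}. All
three are proved in full below, and our contribution is to combine them.
Rigidity and transversals have been combined for a different problem in
\cite{SST}.

Section~\ref{sec:review} recalls the facts that we take from the literature.
Section~\ref{sec:meta} establishes the Hall-type criterion, and
Section~\ref{sec:merge} deduces the merging theorem
(Theorem~\ref{thm:main}). Section~\ref{sec:concl} contains some final remarks.
Statements of \cite{HYFA} are numbered as in its extended version.

\section{Review of Rigidity and Persistence}\label{sec:review}

Throughout, $d\in\{2,3\}$. Graphs are finite and directed, without loops or
repeated edges. Two opposite edges are allowed.

\subsection{Rigidity}

Give the vertices generic positions $p_v\in\R^d$. An assignment $u$ of
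velocities $u_v\in\R^d$ \emph{preserves} the pair $\{v,w\}$ if
\begin{equation}\label{eq:edge}
(p_v-p_w)^T(u_v-u_w)=0 .
\end{equation}
It is a \emph{motion} of a graph if it preserves every edge. It is
\emph{trivial} on a vertex set $Y$ if $u_v=\Omega p_v+b$ for all $v\in Y$, for
some skew-symmetric matrix $\Omega$ and some vector $b$. The following facts
are standard \cite{AR,CJJT}. A graph is rigid if and only if all its motions
are trivial. An assignment is trivial on $Y$ if and only if it preserves every
pair in $Y$. The trivial assignments on $m$ vertices form a vector space whose
dimension $f(m)$ is given by
\[
\begin{array}{c|cccc}
m & 0&1&2&\geq 3\\ \hline
d=2 & 0&2&3&3\\
d=3 & 0&3&5&6
\end{array}
\]

\subsection{Persistence}

A \emph{reduction} of a graph is obtained by repeatedly deleting an edge whose
tail has out-degree larger than $d$, for as long as there is such an edge. We
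use persistence only through the following criterion, which is also the
starting point of \cite{HYFA}.

\begin{thm}[\cite{HADB,YHFAB}]\label{thm:crit}
A graph is persistent in $\R^d$ if and only if all its reductions are rigid in
$\R^d$.
\end{thm}

In particular, persistent graphs are rigid. A vertex of out-degree $d^+$ has
$\max(0,d-d^+)$ \emph{degrees of freedom} (DOFs), and is a \emph{leader} if
$d^+=0$. If a graph has $m$ vertices and $t$ DOFs in total, its reductions have
$dm-t$ edges, and hence at least $t$ independent motions. A persistent graph
therefore has at most $f(m)$ DOFs, and $f(m)-t$ is called its number of
\emph{missing} DOFs.

In $\R^2$ every persistent graph is \emph{structurally persistent}. In $\R^3$
the structurally persistent graphs are the persistent graphs with at most one
leader \cite{YHFAB}.

\section{Rigidity and Persistence of Meta-Formations}\label{sec:meta}

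Let $G_1,\dots,G_k$, with $k\geq2$, be graphs on disjoint non-empty vertex sets
$V_1,\dots,V_k$. We call them \emph{meta-vertices}. Let $H$ be their union and
$V$ its vertex set, and put $n_i=|V_i|$ and $n=|V|$. A \emph{link} is a
directed edge between two different meta-vertices. A set $F$ of links is a
\emph{rigid merging} if $H\cup F$ is rigid, and a \emph{persistent merging} if
$H\cup F$ is persistent.

Given integers $\delta(v)\geq0$ for $v\in V$, we say that $F$ is
\emph{$\delta$-bounded} if each vertex $v$ is the tail of at most $\delta(v)$
links of $F$. We write $\delta(Y)=\sum_{v\in Y}\delta(v)$.

\subsection{Rigidity}

In this subsection all meta-vertices are rigid. Let $M(F)$ be the space of
motions of $H\cup F$, and $\mu(F)$ its dimension. Then $\mu(F)\geq f(n)$, with
equality exactly for rigid mergings. For $X\subseteq V$, let $L_X$ be the set
of all links with tail in $X$.

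\begin{thm}\label{thm:hall}
Rigid meta-vertices have a $\delta$-bounded rigid merging if and only if
\begin{equation}\label{eq:hall}
\mu(L_X)\leq f(n)+\delta(V\setminus X)
\end{equation}
for every $X\subseteq V$.
\end{thm}

\begin{proof}
Let $F$ be a $\delta$-bounded rigid merging. At most $\delta(V\setminus X)$ of
its links lie outside $L_X$. Adding them to $L_X$ brings $\mu$ down to $f(n)$,
and each lowers it by at most one. This gives \eqref{eq:hall}.

Conversely, assume \eqref{eq:hall} for every $X$. Let $(A_j)_{j\in J}$ be the
family consisting of $\delta(v)$ copies of $L_{\{v\}}$ for each vertex $v$, and
write $A_I=\bigcup_{j\in I}A_j$. Applying \eqref{eq:hall} to the set of
vertices having a copy indexed in $I$, we get
\begin{equation}\label{eq:family}
\mu(A_I)\leq f(n)+|J\setminus I|\qquad\text{for all } I\subseteq J .
\end{equation}
Delete links from the individual sets $A_j$ for as long as this can be done
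without violating \eqref{eq:family}. Suppose that some $A_j$ still contains two
different links $e$ and $e'$. As neither can be deleted, there are
$I,I'\subseteq J\setminus\{j\}$ such that $P=A_I\cup(A_j\setminus\{e\})$ and
$P'=A_{I'}\cup(A_j\setminus\{e'\})$ satisfy
\[
\mu(P)\geq f(n)+|J\setminus I|,\qquad \mu(P')\geq f(n)+|J\setminus I'| .
\]
But $M(P)\cap M(P')=M(A_{I\cup I'\cup\{j\}})$ and
$M(P)+M(P')\subseteq M(A_{I\cap I'})$, so \eqref{eq:family} gives
\begin{align*}
\mu(P)+\mu(P')&\leq\mu(A_{I\cup I'\cup\{j\}})+\mu(A_{I\cap I'})\\
&\leq 2f(n)+|J\setminus I|+|J\setminus I'|-1,
\end{align*}
a contradiction. Each $A_j$ thus has at most one link, so $A_J$ is
$\delta$-bounded. It is a rigid merging by \eqref{eq:family} with $I=J$.
\end{proof}

The left side of \eqref{eq:hall} can be written down explicitly.

\begin{lem}\label{lem:count}
For rigid meta-vertices and any $X\subseteq V$,
\begin{equation}\label{eq:count}
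\mu(L_X)=f(|X|)+\sum_{i=1}^k\bigl(f(|V_i\cup X|)-f(|X|)\bigr).
\end{equation}
\end{lem}

\begin{proof}
A motion of $H\cup L_X$ preserves every pair inside a meta-vertex, by rigidity.
It also preserves every other pair meeting $X$, since such a pair is joined by
a link of $L_X$. It is therefore trivial on each set $V_i\cup X$. Conversely,
an assignment that is trivial on each of these sets is a motion, because every
edge lies in one of them.

To specify such an assignment, we choose a trivial assignment on $X$, and
extend it to a trivial assignment on $V_i\cup X$ separately for each $i$. An
extension always exists, by the formula $u_v=\Omega p_v+b$. The extensions to
$V_i\cup X$ thus form an affine space of dimension $f(|V_i\cup X|)-f(|X|)$.
\end{proof}

In particular $\mu(\varnothing)=f(n)+r$, where
\[
r=\sum_{i=1}^k f(n_i)-f(n).
\]
Let $Q$ be the quotient of $M(\varnothing)$ by the assignments trivial on $V$,
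so that $\dim Q=r$. Each link $(v,w)$ defines a linear form on $Q$, namely the
left side of \eqref{eq:edge}. This form is non-zero, as one sees by translating
the meta-vertex of $v$ in the direction $p_v-p_w$ and leaving the others at
rest. A set of links is a rigid merging exactly when its forms have no common
zero other than $0$, that is, when they span the dual space $Q^*$.

\subsection{Persistence}

Now let the meta-vertices be persistent. From here on, $\delta(v)$ is the
number of DOFs of $v$ in its own meta-vertex. These are its \emph{local} DOFs.

\begin{prop}\label{prop:pers}
Let $F$ be a set of links between persistent meta-vertices.\\
(i) If $F$ is a persistent merging and is not $\delta$-bounded, then it remains
a persistent merging after the deletion of a suitable link.\\
(ii) If $F$ is $\delta$-bounded, then it is a persistent merging if and only if
it is a rigid merging.
\end{prop}

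\begin{proof}
(i) Some vertex $v$ is the tail of more than $\delta(v)$ links, and so has
out-degree larger than $d$ in $H\cup F$. Delete one of these links. Every
reduction of the new graph is a reduction of $H\cup F$, and
Theorem~\ref{thm:crit} applies.

(ii) The tails of the links of $F$ have out-degree at most $d$ in $H\cup F$. A
reduction of $H\cup F$ thus consists of $F$ and a reduction $G_i'$ of each
$G_i$. Both $G_i'$ and $G_i$ are rigid, so they have the same motions. Every
reduction of $H\cup F$ therefore has the same motions as $H\cup F$, and
Theorem~\ref{thm:crit} applies again.
\end{proof}

It follows that a persistent merging exists if and only if a $\delta$-bounded
rigid merging exists, that is, if and only if \eqref{eq:hall} holds for every
$X$.

\section{Merging of 2D and 3D Formations}\label{sec:merge}

\subsection{Existence and number of links}

We call the collection of meta-vertices \emph{exceptional} if $d=3$, $k=2$,
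$n_1,n_2\geq3$, and two vertices have three local DOFs each while all other
vertices have none. The two vertices may lie in the same meta-vertex or in
different ones. These are the situations of Propositions 6 and 7 of
\cite{HYFA}.

\begin{thm}\label{thm:main}
Let $d\in\{2,3\}$, and consider $k\geq2$ disjoint meta-vertices that are
persistent in $\R^d$.\\
(i) A persistent merging exists if and only if $\delta(V)\geq r$ and the
collection is not exceptional.\\
(ii) Every persistent merging has at least $r$ links. If one exists, there is
one with exactly $r$ links for which the merged graph is structurally
persistent and has $\delta(V)-r$ DOFs. It can moreover be chosen so that these
DOFs, if there are any, are not all on leaders.
\end{thm}

The inequality $\delta(V)\geq r$ says that the meta-vertices have at most
$f(n)$ missing DOFs in total, and the merging in (ii) leaves this total
unchanged. In the notation of \cite{HYFA}, $r=3|N|+2|S|-3$ in $\R^2$, and
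$r=6|N|+5|D|+3|S|-6$ in $\R^3$ when $n\geq3$. Here $S$ is the set of
meta-vertices with one vertex, $D$ (in $\R^3$ only) the set of those with two,
and $N$ the set of all others. Theorem~\ref{thm:main} thus gives Propositions 4
and 9 of \cite{HYFA}, and its case $k=2$ gives Propositions 3 and 6--8.

\begin{proof}
(i) We must decide when \eqref{eq:hall} holds for all $X$. For $X=\varnothing$
it reads $\delta(V)\geq r$. In an exceptional collection it fails for the set
$X$ of the two vertices with local DOFs, since $\mu(L_X)=5+1+1>6$ by
\eqref{eq:count}. Both conditions are therefore necessary. We now assume them,
and check \eqref{eq:hall} for $X\neq\varnothing$.

If $|X|\geq d$ or $X=V$, the sum in \eqref{eq:count} vanishes and
\eqref{eq:hall} holds. Two cases remain, both with $X\neq V$.

\smallskip
\emph{The case $|X|=d-1$.} Let $q\leq k$ be the number of meta-vertices not
contained in $X$. Then \eqref{eq:count} gives $\mu(L_X)=f(n)-1+q$. If
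\eqref{eq:hall} fails, then $\delta(V\setminus X)\leq q-2$, so at least two of
these $q$ meta-vertices contain a vertex without local DOFs. Such a vertex has
at least $d$ out-neighbours, so these two meta-vertices have $n_i>d$ and
$f(n_i)=f(n)$. All others have $f(n_i)\geq d$. Hence
\[
f(n)+d(k-2)\;\leq\; r\;\leq\;\delta(X)+\delta(V\setminus X)
\;\leq\; d(d-1)+(k-2).
\]
For $d=2$ this is impossible, as $f(n)=3$. For $d=3$ we have $f(n)=6$, which
forces $k=2$, $\delta(X)=6$ and $\delta(V\setminus X)=0$. The collection is
then exceptional, contrary to our assumption.

\smallskip
\emph{The case $d=3$, $|X|=1$.} Say $X\subseteq V_1$. Then \eqref{eq:count}
gives
\[
\mu(L_X)\leq f(n_1)+3(k-1).
\]
If $G_2,\dots,G_k$ all have at most two vertices, each has at least three local
DOFs. Then $3(k-1)\leq\delta(V\setminus X)$ and \eqref{eq:hall} follows.
Otherwise one of $f(n_2),\dots,f(n_k)$ is $6$ and the others are at least $3$,
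so
\[
\mu(L_X)\leq\sum_{i=1}^k f(n_i)-3= f(n)+r-3\leq f(n)+\delta(V)-\delta(X).
\]
This proves (i).

\smallskip
(ii) The forms of a persistent merging span $Q^*$, so there are at least $r$ of
them. If a persistent merging exists, so does a $\delta$-bounded rigid one, and
we extract from it a set $F$ of $r$ links whose forms are a basis of $Q^*$. By
Proposition~\ref{prop:pers}(ii), any $\delta$-bounded basis is a persistent
merging. Each of its links removes one DOF, which leaves $\delta(V)-r$.

If $H\cup F$ has no leader, we are done. Otherwise take a leader $v$ and any
link $e$ with tail $v$. The form of $e$ is non-zero, so $e$ can replace some
link of $F$ to give another basis. No link of $F$ has tail $v$, so the new
basis is $\delta$-bounded. In the new merged graph, $v$ is not a leader and has
$d-1>0$ DOFs. For $d=3$ this leaves at most four DOFs for the other vertices,
and hence at most one leader.
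\end{proof}

\subsection{Edge-optimal mergings}

The proof of the merging theorem is now complete. We record how the
accompanying characterizations in \cite{HYFA} appear in this setting.

A rigid or persistent merging is \emph{edge-optimal} if deleting any one link
destroys the property. The edge-optimal rigid mergings are the minimal spanning
sets of $Q^*$, that is, the rigid mergings with $r$ links. By
Proposition~\ref{prop:pers}, the edge-optimal persistent mergings are exactly
those among them that are $\delta$-bounded
\cite[Theorems 6, 8 and 12]{HYFA}.

In the plane these mergings can be recognized by counting. For a non-empty set
$F'$ of links with set of end-points $W$, put
\[
c(F')=\sum_{i=1}^k f(|W\cap V_i|)-f(|W|).
\]
The next statement gives the counts of \cite[Theorems 5, 9 and 10]{HYFA}, by
essentially the argument used there. Its converse part uses Laman's theorem
\cite{Laman}: a graph with $n\geq2$ vertices and $2n-3$ edges is rigid in
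$\R^2$ if and only if every set $Y$ of at least two vertices spans at most
$2|Y|-3$ edges.

\begin{prop}
Let $F$ be a set of $r$ links between rigid meta-vertices. If $F$ is a rigid
merging, then $|F'|\leq c(F')$ for all non-empty $F'\subseteq F$. For $d=2$ the
converse holds.
\end{prop}

\begin{proof}
If $F$ is a rigid merging, the forms of $F'$ are independent. They depend only
on the restriction of a motion of $H$ to $W$, taken modulo the trivial
assignments on $W$. These classes form a space of dimension $c(F')$, so
$|F'|\leq c(F')$.

For the converse, keep in each $G_i$ only $2n_i-f(n_i)$ edges whose equations
\eqref{eq:edge} are independent. Together with $F$ this makes $2n-3$ edges. Let
$|Y|\geq2$ and $s=\sum_i f(|Y\cap V_i|)$, so that $s\geq3$. The set $Y$ spans
at most $2|Y|-s$ of the kept internal edges, by independence. It spans at most
$s-3$ links, by hypothesis and because $f$ is non-decreasing. Laman's theorem
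now applies.
\end{proof}

\section{Conclusions}\label{sec:concl}

We have obtained the merging theorem in $\R^2$ and $\R^3$ from the single
family of inequalities \eqref{eq:hall}. The count of degrees of freedom is the
inequality for $X=\varnothing$. The exceptional collections are those in which
this count is satisfied but the inequality fails for a set of two vertices,
which then acts as a hinge. The appendix of \cite{HYFA} supplies ready-made
patterns of links, whereas the present proof selects them by rank computations.

The proofs of Theorem~\ref{thm:hall} and Lemma~\ref{lem:count} do not use the
value of $d$. With $f(m)$ the dimension of the trivial assignments on $m$
generic points of $\R^d$, they decide in every dimension whether disjoint rigid
graphs have a rigid merging with prescribed bounds on the out-degrees.

\end{document}
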